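\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\textbf{Limits to the estimation of mean form under elliptical laws}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimation of the mean form of $K$ landmarks in dimension $D\ge2$, $K>D$, is studied under the elliptical perturbation model of \cite{CD15}, with unknown landmark and axis covariances. The first two moments of the centred Gram matrix are shown to determine the mean form for all parameter values if and only if $K\ge 2D+1$. The same threshold limits every estimator. For bounded means, bounded nondegenerate covariances and Gaussian errors, the minimax error of the inter-landmark distances from $n$ specimens has order $n^{-1/12}$ if $K\le2D$ and $n^{-1/8}$ if $K\ge2D+1$. For $K\ge D+2$ these rates persist when the generator is unknown and has bounded twelfth moments. If, in addition, the kurtosis parameter has modulus at least $\tau$, where $\tau\le1/32$, the exact rate is the smaller of the Gaussian rate and $(n\tau^2)^{-1/4}$. These bounds come from weak signals. Finally, for $K=D+1$ and Gaussian errors, the exact rate near a regular simplex with isotropic noise is $n^{-1/6}$, at every fixed noise level.
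\end{abstract}

\section{Introduction}

Statistical analysis of form compares objects that are recorded in arbitrary positions and orientations. Each specimen therefore brings its own nuisance parameters, and estimators based on superimposition can be inconsistent, see \cite{L93} and \cite{KM97}. \cite{L93} avoided this difficulty by using the moments of the inter-landmark distances, and \cite{LM02} studied identifiability in the Gaussian model through the maximal invariant.

The method of moments was carried over to matrix elliptical errors by \cite{CD15}. Their estimators use the first two moments of the centred Gram matrix $B$ and a specified density generator. Consistency is asserted for arbitrary covariances $\Sigma_K$ among landmarks and $\Sigma_D$ among axes, and no rate is given. This raises three questions. Do two moments suffice? How accurate can any estimator be? Does the generator make a difference?

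The closest optimality result that we know is due to \cite{PSB21}. For independent $N(0,\sigma^2)$ errors and a mean of full rank, they show that order $\sigma^4$ specimens are necessary and sufficient when $\sigma$ is large. Their work belongs to a theory in which sample size is governed by the first moment that identifies the signal, see \cite{APS18} and, for general weak-signal models with a common null law, \cite{BBE26}. In Gaussian mixtures an unknown covariance is known to slow estimation, the rate for two components being $n^{-1/8}$, see \cite{WY20} and \cite{B26}. None of these works treats an unknown Kronecker covariance which is rotated together with the specimen.

We answer the three questions. Let $K>D\ge2$ and put
\begin{equation}\label{rate}
q=\begin{cases}3,&K\le 2D,\\ 2,&K\ge2D+1,\end{cases}
\qquad r_n(\tau)=\min\left\{n^{-1/(4q)},\,(n\tau^2)^{-1/4}\right\}.
\end{equation}
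Consider bounded means, bounded nondegenerate covariances, and unknown generators with bounded twelfth moments whose kurtosis parameter has modulus at least $\tau$, for some $\tau\in[0,1/32]$. If $K\ge D+2$, the minimax error of the form matrix has order $r_n(\tau)$. For Gaussian errors it has order $r_n(0)$ for every $K>D$. Thus, for $K\ge D+2$, the $\sigma^4$ specimens of the isotropic model become $\sigma^{8}$ or $\sigma^{12}$ according to the number of landmarks, and a fixed nonzero kurtosis restores the order $\sigma^4$. For $K=D+1$ and an unknown generator, only the lower bound is proved.

The reason for the threshold is algebraic. The variance of $v^TBv$ is a product of two quadratic forms in $v$, one of which is the landmark covariance. A second model may exchange the two factors. We show that such an exchange can preserve both moments exactly when $K\le2D$.

Two-point testing with matched moments is standard, and our lower bound for $K\ge 2D+1$ uses the covariance compensation of the mixture papers above. That non-normality can help identification goes back to \cite{R50}, and the link between singular information and the rate $n^{-1/6}$ is found in \cite{RCBR00}. To our knowledge, the exchange of factors, the threshold, the stability inequalities and the singularity at the regular simplex are new.

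The work is arranged as follows. Section \ref{s2} fixes the model and computes three moments of $B$. Section \ref{s3} settles what these moments determine, and how stably. Section \ref{s4} derives the minimax rates, and Section \ref{s5} applies them to form difference. A planar example is given in Section \ref{s6}.

\section{Preliminary results}\label{s2}

\subsection{Perturbation model and nuisance parameters}

Throughout, $K>D\ge2$ and $p=K-1$. The observations are the $K\times D$ matrices
\[
X_i=(\mu_0+E_i)\Gamma_i+1_Ka_i^T,\qquad i=1,\dots,n.
\]
The $E_i$ are independent centred matrix elliptical errors, with positive definite scale $\Sigma_K\otimes\Sigma_D$ and generator $h$. The rigid motions $(\Gamma_i,a_i)\in O(D)\times\mathbb{R}^D$ are unknown. Each $E_i$ is jointly elliptical, which is the dependent case of \cite{CD15}.

Let $L$ be a $p\times K$ matrix with orthonormal rows orthogonal to $1_K$. Then the matrices $B_i=LX_iX_i^TL^T$ are independent copies of
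\[
B=YY^T,\qquad Y=\mu+\Sigma^{1/2}Z\Theta^{1/2},
\]
where $\mu=L\mu_0$, $\Sigma$ and $\Theta$ are multiples of $L\Sigma_KL^T$ and $\Sigma_D$, and $Z$ is spherical in $\mathbb{R}^{p\times D}$. If $z$ denotes an entry of $Z$, we normalise by $Ez^2=1$ and $\tr\Theta=1$, and write
\[
\kappa=Ez^4/3,\qquad \eta=\kappa-1,\qquad \theta=\tr\Theta^2 .
\]
So $\eta$ is the kurtosis parameter, and it vanishes for Gaussian errors.

\subsection{Parameter classes and risk}

The form matrix has entries $F_{ij}(\mu)=|\mu^TL(e_i-e_j)|$. It determines, and is determined by, $M=\mu\mu^T$. With $\|\cdot\|$ the operator norm, our loss is
\begin{equation}\label{loss}
d(\mu,\mu')=\max_{i,j}|F_{ij}(\mu)-F_{ij}(\mu')|\le(2\|M-M'\|)^{1/2}.
\end{equation}
If all distances $F_{ij}(\mu)$, $i\ne j$, are at least $d_0>0$, then also $d(\mu,\mu')\le2\|M-M'\|/d_0$.

\begin{definition}
Fix $\Lambda\ge10^5D$. For $\tau\ge0$, let $\cP_\tau$ consist of the parameters $\xi=(\mu,\Sigma,\Theta,h)$ such that
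\[
\|\mu\|\le\Lambda,\quad \Lambda^{-1}I\le\Sigma\le\Lambda I,\quad \Theta\ge\Lambda^{-1}I,\quad Ez^{12}\le\Lambda,\quad |\eta|\ge\tau .
\]
Let $\cG$ be the Gaussian part of $\cP_0$. For a class $\cP$, put
\[
\cR_n(\cP)=\inf_{\widehat\mu}\sup E\,d(\widehat\mu,\mu),
\]
where $\widehat\mu$ is any function of $X_1,\dots,X_n$ and the supremum is over all models with $\xi\in\cP$ and all rigid motions.
\end{definition}

Unless otherwise stated, positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $K,D,\Lambda$. Primes refer to a second model, and $A[v]$ stands for $v^TAv$.

\subsection{Moments of $B$}

Put $N=\mu\Theta\mu^T$ and $R=\mu\Theta^2\mu^T$. On $\cP_0$ we have $\Lambda^{-1}M\le N\le M$ and $\Lambda^{-2}M\le R\le M$.

\begin{lemma}\label{mom}
We have $EB=\Sigma+M$ and
\begin{align}
\Cov(B[x],B[y])&=2(x^T\Sigma y)(x^TAy)+\eta\,\Sigma[x]\Sigma[y],& A&=\kappa\theta\Sigma+2N,\label{cov}\\
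\Var B[v]&=\Sigma[v]\,G[v],& G&=a\Sigma+4N,\label{var}\\
E(B[v]-EB[v])^3&=\Sigma[v]^2\,U[v],& U&=b\Sigma+12\eta N+24\kappa R.\label{third}
\end{align}
Here $a=2\kappa\theta+\eta$, and $b$ depends only on $\Theta$, $Ez^4$ and $Ez^6$. For Gaussian errors, $b=8\tr\Theta^3$.
\end{lemma}

\begin{proof}
Odd moments of $Z$ vanish, and its fourth moments are $\kappa$ times the Gaussian ones. With $V=Y-\mu$,
\[
B[v]=M[v]+2v^T\mu V^Tv+|V^Tv|^2 .
\]
The linear terms contribute $4(x^T\Sigma y)(x^TNy)$ to the covariance. The quadratic terms contribute $2\kappa\theta(x^T\Sigma y)^2+\eta\Sigma[x]\Sigma[y]$. This gives (\ref{cov}) and (\ref{var}).

Let $\zeta^T$ be a row of $Z$, $s=\Sigma[v]$, $\ell=v^T\mu\Theta^{1/2}\zeta$ and $Q=\Theta[\zeta]$. Then $B[v]-EB[v]$ has the law of $2\sqrt s\,\ell+s(Q-1)$. Its third moment is $12s^2E\ell^2(Q-1)+s^3b$ with $b=E(Q-1)^3$. Finally, $E\ell^2(Q-1)=\eta N[v]+2\kappa R[v]$.
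\end{proof}

\begin{remark}
The covariance stated for the dependent case in the arXiv version of \citet[Corollary 3.1]{CD15} disagrees with (\ref{cov}). For $\mu=0$ and standard Gaussian axes it gives $D(3-D)\sigma_{ii}^2$ for the variance of a diagonal entry, where the $\chi^2_D$ law gives $2D\sigma_{ii}^2$. We use only Lemma \ref{mom}.
\end{remark}

\section{Identifiability of the mean form from the moments of $B$}\label{s3}

\subsection{Two forms with the same first two moments}

\begin{theorem}\label{twin}
Let $K\le2D$. There are $p\times D$ matrices $\nu,\nu'$ with different column spaces, and matrices $\Sigma_\eps,\Sigma'_\eps,\Theta_\eps$ which are analytic near $\eps=0$ and equal $I,I,I/D$ there, with the following property. For small $\eps>0$, the Gaussian models
\[
(\sqrt\eps\,\nu,\Sigma_\eps,\Theta_\eps)\quad\text{and}\quad(\sqrt\eps\,\nu',\Sigma'_\eps,\Theta_\eps)
\]
give $B$ the same mean and covariance. If $K\ge D+2$, both $\nu$ and $\nu'$ have rank $D$.
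\end{theorem}

\begin{proof}
Put $r=\max(1,p-D)$ and $j=p-2r$. Since $D\le p\le2D-1$, we have $1\le r<D$ and $0\le j\le D-r$, with $j=D-r$ if $p>D$. Take $\Theta_\eps=\diag(tI_r,sI_{D-r})$, where $rt+(D-r)s=1$. Then
\[
t/\theta-1=(D-r)s(t-s)/\theta ,
\]
and this function of $t$ has a simple zero at $t=1/D$. Hence the equation $t/\theta=1+\eps/2$ defines $t$ analytically near $\eps=0$.

Let $J$ be a $j\times(D-r)$ matrix with orthonormal rows, and set
\[
\nu=\begin{pmatrix}I_r&0\\0&0\\0&J/\sqrt2\end{pmatrix},\qquad
\Sigma_\eps=\diag\left(I_r,\,(1+\eps)I_r,\,\frac s\theta I_j\right).
\]
Obtain $\nu'$ and $\Sigma_\eps'$ by exchanging the first two blocks of $r$ coordinates. In both models
\[
EB=\diag\left((1+\eps)I_{2r},\,(s/\theta+\eps/2)I_j\right).
\]
Since $\theta+2t\eps=\theta(1+\eps)^2$, the matrix $A$ of (\ref{cov}) is
\[
A=\diag\left((\theta+2t\eps)I_r,\ \theta(1+\eps)I_r,\ s(1+\eps)I_j\right)=\theta(1+\eps)\Sigma'_\eps .
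\]
Likewise $A'=\theta(1+\eps)\Sigma_\eps$. So in both models (\ref{cov}) equals $2\theta(1+\eps)(x^T\Sigma_\eps y)(x^T\Sigma'_\eps y)$. The matrices $xx^T$ span the symmetric matrices, and therefore the covariances of $B$ agree.
\end{proof}

\subsection{Stability of the moment equations}

For $\xi,\xi'\in\cP_0$, let $\Delta=\|M-M'\|$. Let $\delta_k$ be the largest difference between corresponding joint moments of the entries of $B$, of order at most $k$.

Multiplying $Y$ on the left by a matrix with bounded norm and bounded inverse changes these quantities only by bounded factors. In the proofs we may therefore assume
\[
\Sigma=I,\qquad \Sigma'=\diag(x_1,\dots,x_p)=x_1I+\rho W,\qquad \rho=x_p-x_1 ,
\]
where $x_1\le\dots\le x_p$, and $W$ is diagonal with entries in $[0,1]$, $W_{11}=0$ and $W_{pp}=1$. The first moments give
\begin{equation}\label{first}
M-M'=\Sigma'-I+O(\delta_1).
\end{equation}

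\begin{lemma}\label{fact}
Suppose that $\rho>0$.
\begin{enumerate}
\item There is a number $\beta$ such that
\[
G-x_1G'=\beta\rho W+O(\delta_2),\quad G'=\beta I+O(\delta_2/\rho),\quad G=\beta\Sigma'+O(\delta_2/\rho).
\]
\item With $\gamma=U'_{11}$, we have $U'=\gamma I+O(\delta_3/\rho^2)$ and $\gamma=O(\delta_3/\rho^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify symmetric matrices with quadratic forms, and put $f=|v|^2$ and $w=W[v]$. The polynomial $f$ is irreducible over $\mathbb{R}$ and does not divide $w$. Hence, on quadratic forms, the linear maps
\[
(g_1,g_2)\mapsto fg_1-wg_2,\qquad g\mapsto w^2g \pmod f
\]
have kernels $\mathbb{R}(w,f)$ and $\mathbb{R}f$. Their ranks do not depend on $W$, which lies in a compact set. So their least nonzero singular values are bounded below.

By (\ref{var}), $f(G-x_1G')-w(\rho G')=O(\delta_2)$. Thus $(G-x_1G',\rho G')$ is within $O(\delta_2)$ of a multiple of $(W,I)$, say $\beta\rho(W,I)$. This proves part 1.

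By (\ref{third}), $f^2U-(x_1f+\rho w)^2U'=O(\delta_3)$. Reduction modulo $f$ shows that $U'$ is within $O(\delta_3/\rho^2)$ of a multiple of $I$, and so of $\gamma I$. Now evaluate the same identity at $v=\sqrt{1-y}\,e_1\pm\sqrt y\,e_p$ and average over the sign. With $\gamma_1=U'_{pp}-\gamma$, the cubic $(x_1+\rho y)^2(\gamma+\gamma_1y)$ is within $O(\delta_3)$ of an affine function on $[0,1]$. Its coefficients of $y^3$ and $y^2$ give
\[
\rho^2\gamma_1=O(\delta_3),\qquad \rho^2\gamma+2x_1\rho\gamma_1=O(\delta_3).
\]
Hence $\gamma=O(\delta_3/\rho^3)$.
\end{proof}

\begin{theorem}\label{stab}
Let $\xi,\xi'\in\cP_0$.
\begin{enumerate}
\item If $K\ge D+2$, then $|\eta|\Delta\le C\delta_2$.
\item If $K\ge D+2$, then $\Delta^3\le C\delta_3$.
\item If $K\ge2D+1$, then $\Delta^2\le C\delta_2$.
\item If $K=D+1$ and both models are Gaussian, then $\Delta^3\le C\delta_3$.
\end{enumerate}
\end{theorem}

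\begin{proof}
Part 4 is proved in the Appendix. In the other parts $p>D$, so $M$ and $M'$ are singular. Evaluating (\ref{first}) on their kernels gives $x_1-1\le O(\delta_1)$ and $1-x_p\le O(\delta_1)$. Hence
\begin{equation}\label{ray}
\|\Sigma'-I\|\le\rho+O(\delta_1),\qquad \Delta\le\rho+O(\delta_1).
\end{equation}
It therefore suffices to prove each bound with $\rho$ in place of $\Delta$, and we may assume $\rho>0$.

\emph{Part 1.} For $i\ne j$, formula (\ref{cov}) at $(e_i,e_j)$ gives $\eta=\eta'x_ix_j+O(\delta_2)$. As $p\ge3$, we may subtract the equations for $(1,2)$ and $(2,p)$. This yields $\eta'\rho=O(\delta_2)$, and then
\begin{equation}\label{kurt}
(|\eta|+|\eta'|)\rho=O(\delta_2).
\end{equation}

\emph{Part 2.} Write $\delta=\delta_3$. Lemma \ref{fact} and (\ref{kurt}) give
\[
24\kappa'R'=\gamma I-b'\Sigma'+O(\delta/\rho^2).
\]
For a unit vector $v\in\ker R'$ we get $\gamma=b'\Sigma'[v]+O(\delta/\rho^2)$. Consequently $b'=O(\delta/\rho^3)$ and
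\[
24\kappa'R'=b'(\Sigma'[v]I-\Sigma')+O(\delta/\rho^2)=O(\delta/\rho^2).
\]
Since $\kappa'\ge1/3$, we obtain $M'=O(\delta/\rho^2)$. Exchanging the models changes $\rho$ by a bounded factor, so also $M=O(\delta/\rho^2)$. Now (\ref{first}) gives $\rho=O(\delta/\rho^2)$.

\emph{Part 3.} Write $\delta=\delta_2$, and suppose that $\delta=o(\rho^2)$ along a sequence of pairs. By (\ref{kurt}), $\eta$ and $\eta'$ are $o(\rho)$. As $\theta,\theta'\ge1/D$, both $a$ and $a'$ are at least $2/D-o(\rho)$. Lemma \ref{fact} gives
\[
4N'=\beta I-a'\Sigma'+o(\rho),\qquad 4N=\beta\Sigma'-aI+o(\rho).
\]
The least eigenvalues of $N'$ and $N$ are zero. The first equation thus yields $\beta=a'x_p+o(\rho)$, so that $\beta\ge c$. The second yields $a=\beta x_1+o(\rho)$. Therefore
\[
4N'=a'\rho(I-W)+o(\rho),\qquad 4N=\beta\rho W+o(\rho),
\]
and $M+M'\ge c\rho I$. The $p\times2D$ matrix $P=(\mu\,|\,\mu')$ then has rank $p$. This is already a contradiction if $p>2D$.

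Let $p=2D$. Then $P$ is invertible and $\|P^{-1}\|^2=O(1/\rho)$. Evaluating (\ref{first}) on $\ker M'$ gives $x_p\ge1+c\rho$. So the number $\alpha=\beta+a'=a'(1+x_p)+o(\rho)$ satisfies
\begin{equation}\label{alpha}
D\alpha\ge4+c\rho .
\end{equation}
On the other hand, $x_1-1=O(\rho)$ by (\ref{ray}), and Lemma \ref{fact} gives
\[
G-G'=(x_1-1)G'+\beta\rho W+O(\delta)=\beta(\Sigma'-I)+O(\delta).
\]
With (\ref{first}) this reads $4(N-N')-\alpha(M-M')=(a'-a)I+O(\delta)$. Multiplying by $P^{-1}$ and its transpose, we find
\[
\diag(4\Theta-\alpha I,\ \alpha I-4\Theta')=(a'-a)(P^TP)^{-1}+o(\rho).
\]
The two diagonal blocks on the left have traces $4-D\alpha$ and $D\alpha-4$. The corresponding traces of $(a'-a)(P^TP)^{-1}$ cannot have opposite signs. Hence $D\alpha=4+o(\rho)$, contrary to (\ref{alpha}).
\end{proof}

\begin{corollary}\label{two}
Among elliptical models with finite fourth moments and positive definite $\Sigma$ and $\Theta$, the mean and covariance of $B$ always determine the mean form if and only if $K\ge2D+1$.
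\end{corollary}

\begin{proof}
Use Theorem \ref{twin} and part 3 of Theorem \ref{stab}. The proof of the latter involves no moment of $z$ beyond the fourth.
\end{proof}

\begin{remark}
For $K\le2D$, no continuous function of the first two sample moments of $B$ is consistent in both models of Theorem \ref{twin}. The consistency for general $\Sigma_D$ asserted in Sections 4 and 5 of \cite{CD15} cannot be obtained from such estimators in this range.
\end{remark}

\section{Minimax estimation of the mean form}\label{s4}

\subsection{Lower bounds}

\begin{lemma}\label{lecam}
Let $\chi^2$ be the chi-square divergence between the laws of $B$ under $\xi$ and $\xi'$. For any test of $\xi$ against $\xi'$ based on $X_1,\dots,X_n$, the two error probabilities, each maximised over the rigid motions, add up to at least $1-\sqrt{n\chi^2}$. Hence $\cR_n(\cP)\ge\frac14d(\mu,\mu')(1-\sqrt{n\chi^2})$ whenever $\xi,\xi'\in\cP$.
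\end{lemma}

\begin{proof}
Draw the $\Gamma_i$ from Haar measure and the $a_i$ from $N(0,s^2I)$, independently. As $s\to\infty$, replacing the centroid of $X_i$ by $a_i$ changes the law of the sample by $o(1)$ in total variation. Given $B_i$, the matrix $LX_i$ is uniform on an orbit of $O(D)$, whatever the parameter. So the total variation distance between the two samples tends to that between the two laws of $(B_1,\dots,B_n)$. By Pinsker's inequality this is at most $\sqrt{n\chi^2}$. For the risk, apply the bound to the test which selects the form nearer to $\widehat\mu$.
\end{proof}

We shall compare two curves $u\mapsto(\mu_u,\Sigma_u,\Theta_u)$ which are analytic near $u=0$ and meet there. For $\lambda\in\{3/4,1,5/4\}$, let $\varphi_{u,\lambda}$ be the density of $Y$ when $Z$ has independent $N(0,\lambda)$ entries. Put $\varphi=\varphi_{0,1}$, and let $E_0$ and $\|\cdot\|_k$ denote expectation and $L^k$ norm under $\varphi$. The density of $B$ relative to its law under $\varphi$ is
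\[
g_{u,\lambda}=E_0(\varphi_{u,\lambda}/\varphi\mid B),\qquad g_u=g_{u,1}.
\]

Each $u$-derivative of $\varphi_{u,\lambda}/\varphi$ is that ratio times a polynomial. Since $\lambda<4/3$, it is dominated for small $u$ by a function in $L^4$. Conditional expectation is a contraction, so $u\mapsto g_{u,\lambda}$ is smooth in $L^4$. By Jensen's inequality, $\|1/g_u\|_2\le\|\varphi/\varphi_{u,1}\|_2\le C$. Thus, for relative densities $f\ge g_u/2$ and $f'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{chi}
\chi^2=E_0\frac{(f-f')^2}{f}\le C\|f-f'\|_4^2 .
\end{equation}

\begin{theorem}\label{lower}
For all $K>D\ge2$, $n\ge1$ and $0\le\tau\le1/32$,
\[
\cR_n(\cP_\tau)\ge c\,r_n(\tau),\qquad \cR_n(\cG)\ge c\,n^{-1/(4q)} .
\]
\end{theorem}

\begin{proof}
If $q=3$, take the curves of Theorem \ref{twin} with $\eps=u^2$ and means $u\nu$, $u\nu'$. If $q=2$, take any $\nu,\nu'$ of rank $D$ with different column spaces, and the curves
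\[
(u\nu,\ I-u^2\nu\nu^T,\ I/D),\qquad (u\nu',\ I-u^2\nu'\nu'^T,\ I/D).
\]
In either case the two Gaussian laws of $B$ have the same moments up to order $q-1$.

In $\log(\varphi_{u,1}/\varphi)$, the terms linear in $Y$ are $O(u)$ and all other terms are $O(u^2)$. So the coefficient of $u^i$ in $\varphi_{u,1}/\varphi$ is a polynomial in $Y$ of degree at most $i$. As $\varphi$ is invariant under $Y\mapsto Y\Gamma$, conditioning on $B$ means averaging over $O(D)$. Every $O(D)$-invariant polynomial in $Y$ is a polynomial in $YY^T$, see \cite{W39}. The coefficient $\psi_i$ of $u^i$ in $g_u-g_u'$ is therefore a polynomial in $B$ of degree at most $i/2$.

By the equality of moments, each $\psi_i$ is orthogonal to all polynomials in $B$ of degree at most $q-1$. For $i<2q$ it is then orthogonal to itself. Hence $\|g_u-g'_u\|_4=O(u^{2q})$. Moreover $g_{u,\lambda}-g'_{u,\lambda}$ is even in $u$ and vanishes at $0$, so its $L^4$ norm is $O(u^2)$.

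In both models let $Z$ be a scale mixture of Gaussian matrices, with $\lambda=3/4,\,1,\,5/4$ having probabilities $8\tau,\,1-16\tau,\,8\tau$. Then $Ez^2=1$ and $\eta=\Var\lambda=\tau$. For small $u$ both models lie in $\cP_\tau$, and in $\cG$ if $\tau=0$. Since $1-16\tau\ge1/2$, inequality (\ref{chi}) gives
\begin{equation}\label{div}
\chi^2\le C(u^{2q}+\tau u^2)^2 .
\end{equation}
Choose $u=c\,r_n(\tau)$ with $c$ so small that $n\chi^2\le1/4$. As $d(u\nu,u\nu')=u\,d(\nu,\nu')$ and $d(\nu,\nu')>0$, Lemma \ref{lecam} completes the proof.
\end{proof}

The two models in this proof share their generator. The bound therefore holds even when that generator is known.

\subsection{Method-of-moments estimators}

Let $\widehat\xi\in\cP_0$ minimise, to within $1/n$, the largest difference between its moments of $B$ of order at most three and the sample moments. These moments involve $h$ only through $Ez^4$ and $Ez^6$. The problem is thus finite-dimensional, and a measurable choice can be made from a countable dense set. If $K=D+1$, minimise over $\cG$ instead. Let $\widehat\mu$ be the mean in $\widehat\xi$. It depends neither on $\tau$ nor on the true generator.

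\begin{theorem}\label{main}
Let $q$ and $r_n$ be as in (\ref{rate}).
\begin{enumerate}
\item If $K\ge D+2$, then $\cR_n(\cP_\tau)\asymp r_n(\tau)$, uniformly in $0\le\tau\le1/32$.
\item If $K\ge D+1$, then $\cR_n(\cG)\asymp n^{-1/(4q)}$.
\end{enumerate}
Both rates are attained by $\widehat\mu$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{lower}. As $Ez^{12}\le\Lambda$, the sample moments have variances $O(1/n)$. The true parameter is a candidate in the minimisation, so $\delta=\delta_3(\xi,\widehat\xi)$ satisfies $E\delta\le Cn^{-1/2}$. By (\ref{loss}) and Theorem \ref{stab},
\[
d(\widehat\mu,\mu)\le C\delta^{1/(2q)},
\]
and for $K\ge D+2$ and $\tau>0$ also $d(\widehat\mu,\mu)\le C(\delta/\tau)^{1/2}$. Take expectations and apply Jensen's inequality.
\end{proof}

\begin{remark}\label{rootn}
For $K\ge D+2$ the slow rates are confined to small distances. Indeed, $N$ is singular, and part 1 of Lemma \ref{fact} shows that its eigenvalues differ by $O(\rho+\delta_2/\rho)$. So $\|M\|=O(\rho+\delta_2/\rho)$. If all true distances are at least $d_0>0$ and $\delta_3$ is small, then $\rho=O(\delta_3^{1/3})$ is small, which forces $\rho=O(\delta_2)$. The risk of $\widehat\mu$ is then $O(n^{-1/2})$, with a constant depending also on $d_0$.
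\end{remark}

\subsection{The regular simplex}

The conclusion of Remark \ref{rootn} fails for $K=D+1$, however small the noise. Note that $\mu=\sqrt m\,I$ is the regular simplex with edge $\sqrt{2m}$, an equilateral triangle when $D=2$.

\begin{theorem}\label{simplex}
Let $K=D+1$ and $m>0$. Let $\mathcal V$ be a compact neighbourhood of $(\sqrt m\,I,I,I/D)$ among the Gaussian parameters with $\mu,\Sigma,\Theta$ invertible. Then $\cR_n(\mathcal V)\asymp n^{-1/6}$, with constants depending on $\mathcal V$.
\end{theorem}

\begin{proof}
Choose $\Lambda$ so that $\mathcal V\subset\cG$. Distances are bounded below on $\mathcal V$, so part 4 of Theorem \ref{stab} gives $d(\widehat\mu,\mu)\le C\delta_3^{1/3}$. This proves the upper bound.

For the lower bound, let $H=\diag(1,-1,0,\dots,0)$ and
\[
\mu_u=(mI-uH)^{1/2},\qquad \Sigma_u=I+uH,\qquad \Theta_u=(I-uH)/D .
\]
The columns of $Y$ are independent, with means $y_k=(m-uH_{kk})^{1/2}e_k$ and covariances $\Omega_k=(1-uH_{kk})\Sigma_u/D$. For small symmetric $S$,
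\[
2\log Ee^{\tr(SB)/2}=\sum_{k=1}^D\left\{-\log\det(I-S\Omega_k)+y_k^T(I-S\Omega_k)^{-1}Sy_k\right\}.
\]
Put $Q=(I-S/D)^{-1}S$. At $u=0$ the derivative of $\Omega_k$ is $(H-H_{kk}I)/D$. Since $\tr H=0$, the derivative of the sum is
\[
\tr(QH)+\frac mD\left\{\tr(QHQ)-\tr(HQ^2)\right\}-\tr(QH)=0 .
\]
By uniqueness of the Laplace transform, the derivative of $g_u$ at $u=0$ vanishes. The even Taylor terms cancel in $g_u-g_{-u}$, so $\|g_u-g_{-u}\|_4=O(u^3)$, and (\ref{chi}) gives $\chi^2=O(u^6)$. On the other hand $M_u-M_{-u}=-2uH$, whence $d(\mu_u,\mu_{-u})\ge cu$. Apply Lemma \ref{lecam} with $u=cn^{-1/6}$.
\end{proof}

\section{Estimation of the form difference}\label{s5}

The form difference of two populations is the entrywise ratio of their form matrices. It is constant off the diagonal exactly when the two mean forms are similar. Small means with fixed noise are equivalent to fixed means with large noise, which gives the following result.

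\begin{corollary}
Let $K\ge D+2$, and let $\mu$ be any mean form of rank $D$.
\begin{enumerate}
\item There is a form $\mu'$, not similar to $\mu$, with the following property. For all large $\sigma$ there are Gaussian models with means $\mu$ and $\mu'$, in which the eigenvalues of $\Sigma/\sigma^2$ and $\Theta$ stay bounded away from $0$ and $\infty$, such that for $n=o(\sigma^{4q})$ the maximal error probabilities of any test between them add up to at least $1-o(1)$.
\item Suppose that $(\mu/\sigma,\Sigma/\sigma^2,\Theta,h)\in\cP_\tau$, with $\sigma$ given and $\tau\le1/32$. The mean form can be estimated consistently whenever $n/\min(\sigma^{4q},\sigma^4/\tau^2)\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the Gaussian pair in the proof of Theorem \ref{lower} with $u=1/\sigma$. Choose an invertible $T$ with $T\nu=\mu$, and multiply $Y$ on the left by $\sigma T$. The second mean becomes $\mu'=T\nu'$, whose column space differs from that of $\mu$. Part 1 follows from (\ref{div}) and Lemma \ref{lecam}. For part 2, apply $\widehat\mu$ to the data divided by $\sigma$. After rescaling, its risk is $O(\sigma r_n(\tau))$.
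\end{proof}

In particular, let a reference population have the known mean form $\mu$, with distinct landmarks. Its form difference from a second population cannot be estimated uniformly consistently from $o(\sigma^{4q})$ specimens. Nor can equality of the two shapes be decided.

\section{Example}\label{s6}

Take $K=4$, $D=2$, Gaussian errors and $\Theta=\diag(2/3,1/3)$ in both models. Let
\[
L=\frac12\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\quad
\mu=\begin{pmatrix}\sqrt2&0\\0&0\\0&1\end{pmatrix},\quad
\mu'=\begin{pmatrix}0&0\\\sqrt2&0\\0&1\end{pmatrix},
\]
with $\Sigma=\diag(5,7,3)$ and $\Sigma'=\diag(7,5,3)$. Up to scale, this is the construction of Theorem \ref{twin} with $\eps=2/5$.

Both means are rectangles. The distances from landmark 1 to landmarks 2, 3, 4 are $(1,\sqrt3,\sqrt2)$ in the first and $(\sqrt3,1,\sqrt2)$ in the second. Nevertheless, in both models
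\[
EB=\diag(7,7,4),\qquad \Cov(B[x],B[y])=\tfrac{14}{9}(x^T\Sigma y)(x^T\Sigma'y).
\]
The third central moments of $B_{11}$ are $2600/3$ and $2744/3$, so they separate the models. By Corollary \ref{two}, no such pair exists with five or more planar landmarks. This includes the six-landmark mouse vertebrae analysed by \cite{CD15}. In three dimensions the threshold is seven landmarks.

\section{Conclusions}

\begin{enumerate}
\item With both covariance factors unknown, two moments of $B$ always determine the mean form exactly when $K\ge2D+1$. Over the bounded Gaussian class, the minimax rate changes from $n^{-1/12}$ to $n^{-1/8}$ at the same point.
\item For $K\ge D+2$ and bounded twelfth moments, ignorance of the generator does not worsen these rates. The kurtosis improves them once $\tau$ exceeds order $n^{-1/3}$ for $K\le2D$, or $n^{-1/4}$ for $K\ge2D+1$.
\item For $K=D+1$ and Gaussian errors, root-$n$ estimation fails near the regular simplex with isotropic noise, at every noise level.
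\item For $K=D+1$ and an unknown generator, we have no upper bound to match Theorem \ref{lower}. The dependence of the constants on $K$ and $D$, and the cost of computing $\widehat\mu$, have not been studied.
\end{enumerate}

\appendix
\section{Stability of the moment equations for $K=D+1$}

\begin{proof}[Proof of part 4 of Theorem \ref{stab}]
Here $p=D$ and $\eta=\eta'=0$. Write $\delta=\delta_3$. Since $U'_{11}\ge8x_1\tr\Theta'^3\ge c$, part 2 of Lemma \ref{fact} gives $\rho^3=O(\delta)$.

Suppose that $\delta=o(\Delta^3)$ along a sequence of pairs. Then $\rho=o(\Delta)$. By (\ref{first}), after exchanging the models if necessary, $\eps=x_1-1$ satisfies $\eps\asymp\Delta$ and
\begin{equation}\label{gap}
\tfrac12\eps I\le M-M'\le2\eps I .
\end{equation}
Let $m_0\ge\eps/2$ and $m_1$ be the least and greatest eigenvalues of $M$, and put $s=m_1/m_0$. If $\rho>0$, Lemma \ref{fact} shows that the eigenvalues of $N$ differ by $O(\rho+\delta/\rho)$, so $m_1=O(m_0+\rho+\delta/\rho)$. Also $s=O(1/\eps)$. In all cases, therefore,
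\begin{equation}\label{cond}
(\rho+\delta)s=O\left(\rho+(\rho^2+\delta)/\eps\right)=o(\eps).
\end{equation}

Lemma \ref{fact} also gives $G-x_1G'=\rho G'W+O(\delta)$. For $\rho=0$ this follows directly from (\ref{var}). Substitute $G=2\theta I+4N$ and $G'=2\theta'\Sigma'+4N'$, and use $\rho=O(m_1)$. We obtain
\[
N-x_1N'=t\eps I+x_1\theta'\rho W+O(\rho m_1+\delta),\qquad t=\frac{x_1^2\theta'-\theta}{2\eps}.
\]
Put $V=\Theta-tI$ and $V'=x_1\Theta'-tI$. By the choice of $t$, these matrices have the same Frobenius norm, say $y$. Moreover $\tr V'-\tr V=\eps$ and $|x_1\theta'-t|=|\tr\Theta'V'|\le y$. Subtracting $t$ times (\ref{first}) shows that the matrix $\mathcal E=\mu V\mu^T-\mu'V'\mu'^T$ has norm
\begin{equation}\label{err}
e=O\left((\rho+\delta)(y+m_1)+\delta\right).
\end{equation}

Replacing $(\mu,\Theta)$ by $(\mu\Gamma,\Gamma^T\Theta\Gamma)$, with $\Gamma$ orthogonal, does not change the law of $B$. Doing so in each model, we may assume by the singular value decomposition that $\mu^{-1}\mu'=\diag(l_1,\dots,l_D)$ with $l_i\ge0$. Let $k_i$ be the length of row $i$ of $\mu^{-1}$, so that $1/m_1\le k_i^2\le1/m_0$. By (\ref{gap}),
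\[
\eps k_i^2/2\le1-l_i^2\le2\eps k_i^2 .
\]
The number $w_{ij}=1-l_il_j\in(0,1]$ lies between the geometric mean and the maximum of $1-l_i^2$ and $1-l_j^2$. Hence
\[
\frac{\eps}{2m_1}\le\frac\eps2k_ik_j\le w_{ij}\le\frac{2\eps}{m_0}.
\]
The $(i,j)$ entry of $\mu^{-1}\mathcal E\mu^{-T}$ is $V_{ij}-l_il_jV'_{ij}$, and its modulus is at most $ek_ik_j$. Thus
\[
V_{ij}=(1-w_{ij})V'_{ij}+w_{ij}z_{ij},\qquad |z_{ij}|\le\omega:=2e/\eps .
\]
Square, use convexity and sum over $i,j$. Since $V$ and $V'$ have equal Frobenius norms,
\[
\sum_{i,j}w_{ij}(V'_{ij})^2\le\omega^2\sum_{i,j}w_{ij}.
\]
This gives $y^2\le4D^2s\omega^2$. By the Cauchy--Schwarz inequality it also gives
\[
\eps=\sum_iw_{ii}(V'_{ii}-z_{ii})\le2\omega\sum_{i,j}w_{ij}\le4D^2\omega\eps/m_0 ,
\]
that is, $m_0\le4D^2\omega$. Consequently $y+m_1=O(se/\eps)$. By (\ref{cond}) and (\ref{err}), $e=o(e)+O(\delta)$, so $e=O(\delta)$. Finally $\eps/2\le m_0=O(\delta/\eps)$, which contradicts $\delta=o(\eps^3)$.
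\end{proof}

\begin{thebibliography}{}

\bibitem[Abbe et al.(2018)]{APS18}
\textsc{Abbe, E., Pereira, J. M., and Singer, A.} (2018).
Estimation in the group action channel,
\textit{Proc. IEEE Int. Symp. Inform. Theory}.

\bibitem[Balanov et al.(2026)]{BBE26}
\textsc{Balanov, A., Bendory, T., and Edidin, D.} (2026).
Sample complexity of weak-signal latent-variable models,
arXiv:2610.24770.

\bibitem[Bui(2026)]{B26}
\textsc{Bui, Q. D.} (2026).
Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance,
arXiv:2611.36146.

\bibitem[Caro-Lopera and D\'{\i}az-Garc\'{\i}a(2015)]{CD15}
\textsc{Caro-Lopera, F. J., and D\'{\i}az-Garc\'{\i}a, J. A.} (2015).
Estimation of mean form and mean form difference under elliptical laws,
arXiv:1507.03315. Journal version: \textit{Electron. J. Stat.} \textbf{11} (2017) 2424--2460. Section numbers refer to the arXiv version.

\bibitem[Kent and Mardia(1997)]{KM97}
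\textsc{Kent, J. T., and Mardia, K. V.} (1997).
Consistency of Procrustes estimators,
\textit{J. Roy. Statist. Soc. B} \textbf{59} 281--290.

\bibitem[Lele(1993)]{L93}
\textsc{Lele, S.} (1993).
Euclidean distance matrix analysis (EDMA): Estimation of mean form and mean form difference,
\textit{Math. Geol.} \textbf{25} 573--602.

\bibitem[Lele and McCulloch(2002)]{LM02}
\textsc{Lele, S. R., and McCulloch, C. E.} (2002).
Invariance, identifiability, and morphometrics,
\textit{J. Amer. Statist. Assoc.} \textbf{97} 796--806.

\bibitem[Pumir et al.(2021)]{PSB21}
\textsc{Pumir, T., Singer, A., and Boumal, N.} (2021).
The generalized orthogonal Procrustes problem in the high noise regime,
\textit{Inf. Inference} \textbf{10} 921--954.

\bibitem[Reiers{\o}l(1950)]{R50}
\textsc{Reiers{\o}l, O.} (1950).
Identifiability of a linear relation between variables which are subject to error,
\textit{Econometrica} \textbf{18} 375--389.

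\bibitem[Rotnitzky et al.(2000)]{RCBR00}
\textsc{Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J.} (2000).
Likelihood-based inference with singular information matrix,
\textit{Bernoulli} \textbf{6} 243--284.

\bibitem[Weyl(1939)]{W39}
\textsc{Weyl, H.} (1939).
\textit{The Classical Groups},
Princeton University Press, Princeton.

\bibitem[Wu and Yang(2020)]{WY20}
\textsc{Wu, Y., and Yang, P.} (2020).
Optimal estimation of Gaussian mixtures via denoised method of moments,
\textit{Ann. Statist.} \textbf{48} 1981--2007.

\end{thebibliography}
\end{document}
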